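\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\renewcommand{\H}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\dec}{\mathrm{dec}}

\title{Active Learning with Region Queries\\ and Counterexamples from an Unknown Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner holds a pool $S$ of $n$ unlabeled examples and asks whether all examples in a region have a given label. The labeler checks the region against an unknown set $L\supseteq S$, so a negative answer may have nothing to do with the pool. Kontonis, Ma and Tzamos gave efficient learners with simple regions for three hypothesis classes in this setting, and asked whether such learners exist in general.

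We show that if negative answers come with a counterexample, then for \emph{every} class of VC dimension $d$, $O(d\log(2/\alpha))$ queries certify the labels of all but an $\alpha$ fraction of the pool. This bound depends on neither $n$ nor $L$, and it is optimal up to a factor of $\log d$. For all semialgebraic classes, including polytopes and ReLU networks, and for all classes on the Boolean cube, the regions have polynomial VC dimension and the learner is efficient given empirical risk minimization on $O(d)$ examples. On the Boolean cube we also show that a class has a polynomial-time learner with simple regions, even with yes/no answers, if and only if it is PAC learnable in polynomial time.

Simple regions do require some assumption beyond finite VC dimension. We construct a class of VC dimension at most $11$ for which every query family of VC dimension $D$ needs $\Omega(n/D)$ queries, even with counterexamples.
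\end{abstract}

\section{Introduction}

An active learner that may only ask for individual labels often has to ask for all of them. This happens already for halfspaces in the plane \cite{Das04}. One remedy is to let a single question cover many examples. Kontonis, Ma and Tzamos \cite{KMT24} proposed \emph{region queries}, which ask whether all examples in a region share a given label. The regions come from a family fixed in advance, and its VC dimension measures how complicated the questions are. They proved that every class of VC dimension $d$ can be learned with $O(d\log n)$ queries from a family of VC dimension $O(d)$, provided the labeler looks only at the learner's pool.

\paragraph{Labelers Who Do Not Know the Pool}
A human expert, a theorem prover or a language model has usually not seen the pool. Such a labeler rejects a region whenever it knows of any exception. The general algorithm of \cite{KMT24} then fails, because a rejection no longer eliminates any labeling of the pool. For unions of intervals, boxes and halfspaces, \cite{KMT24} overcome this by three separate geometric arguments. They leave the following question open.

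\emph{Can general hypothesis classes be learned efficiently, with few simple questions, from a labeler who does not know the pool?}

\paragraph{Example: Thresholds and Lines}
Suppose that the labeler shows us an exception whenever it rejects a region. For thresholds on $\R$, proposing a consistent hypothesis again and again does not work. The labeler can return an arbitrarily long sequence of exceptions that all lie between the same two pool points. The learner should instead keep away from the boundary and ask about half of the pool at a time. For lines in a plane over a finite field, there is no boundary to keep away from. Here the learner should do the opposite and invite exceptions, since two of them determine the line. We will give one rule that handles both cases, and every other class of finite VC dimension.

\begin{definition}[Region Queries \cite{KMT24}]
Let $\H$ be a class of functions $\X\to\{\pm1\}$. The learner is given a pool $S\subseteq\X$ of $n$ examples. The labeler holds a target $h^*\in\H$ and a labeling domain $L$ with $S\subseteq L\subseteq\X$, both unknown to the learner. A \textbf{region query} is a pair $(T,z)$ with $T\subseteq\X$ and $z\in\{\pm1\}$. A \textbf{counterexample} is a point $x\in T\cap L$ with $h^*(x)=-z$. With \textbf{binary answers}, the labeler says yes if there is no counterexample and no otherwise.\footnote{A binary answer may be arbitrary when $T\cap L=\emptyset$. Our learners only query regions that contain a pool point.} In the model \textbf{with counterexamples}, it either says yes or returns a counterexample of its choice. The VC dimension of a query family $Q$ is that of its family of regions.
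\end{definition}

Binary answers are the main model of \cite{KMT24}, which also discusses counterexamples in its lower bound and for halfspaces. We call a query family \emph{simple} when its VC dimension is small and does not depend on $n$.

\subsection{Our results}

\paragraph{Learning Every Class of Finite VC Dimension}
Our learner labels a few pool points by coin flips and adds them to the counterexamples seen so far. It then asks about the points on which the best-fitting hypotheses are often unanimous. Its regions are therefore built from the following sets.

\begin{definition}[Forced Regions]\label{def forced}
For a finite sequence $A$ of labeled examples and $z\in\{\pm1\}$, let $F(A,z)$ be the set of $x\in\X$ such that every $h\in\H$ with the fewest errors on $A$ has $h(x)=z$. If $\H$ has VC dimension $d\ge1$, set $m=1100d$ and
\[
\F=\{F(A,z)\mid |A|\le 6m,\ z\in\{\pm1\}\}\cup\{\X\}.
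\]
Let $\kappa$ and $\kappa^*$ be the VC dimension and the dual VC dimension of $\F$, each rounded up to at least $2$.
\end{definition}

An \emph{ERM oracle} returns the smallest number of errors that a hypothesis makes on a given sample. A \emph{consistency oracle} only reports whether this number is zero. Our main theorem is the following.

\begin{theorem}\label{th up}
Let $\H$ be any class of VC dimension $d\ge1$. There is a learner that, for every pool $S$ of $n$ examples, every $L\supseteq S$, every $h^*\in\H$ and every $\alpha\in(0,1)$, labels all but $\alpha n$ examples of $S$ using an expected $O(d\log(2/\alpha))$ region queries with counterexamples. It never assigns a wrong label. In particular, it labels all of $S$ with an expected $O(d\log(2n))$ queries.

If $\kappa<\infty$, the queries come from a fixed family of VC dimension $O(\kappa\kappa^*\log\kappa^*)$. In that case the learner makes an expected $O(\kappa^*dn)$ calls to an ERM oracle, on samples of size $O(d)$, and membership in a region can be decided with $O(\kappa^*)$ such calls.
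\end{theorem}

So with counterexamples, an unknown labeling domain allows the same $O(d\log n)$ bound that \cite{KMT24} obtain for $L=S$. For halfspaces with counterexamples, their bound is quadratic in $d$ up to logarithms, and ours is linear. They also observed for halfspaces that labeling $99\%$ of the pool takes a number of queries independent of $n$. Theorem~\ref{th up} shows that $O(d)$ queries suffice for this in every class. The query bound is optimal up to a factor of $O(\log(d+1))$, even when $L=S$ and regions are unrestricted (Lemma~\ref{lm optimal}).

Our second result shows that simple regions are not available for every class, whatever the algorithm.

\begin{theorem}\label{th low}
There is a class $\H$ of VC dimension at most $11$ over a countable domain with the following property. For every $D\ge1$, every query family $Q$ of VC dimension at most $D$ and every $n\ge20D$, there is a pool $S$ of $n$ examples such that every randomized learner that makes at most $n/(20D)$ queries from $Q$, with counterexamples, fails to label $S$ with probability at least $1/2$ against some labeler. This labeler fixes $h^*$, a finite $L\supseteq S$ and an order on $L$ in advance, and always returns the first counterexample.
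\end{theorem}

The same class can be learned with $O(\log n)$ queries if regions are unrestricted (Theorem~\ref{th up}), and with $O(\log n)$ simple queries if $L=S$ \cite{KMT24}. It becomes hard only when the two requirements are imposed together.

\paragraph{Simple Regions and Efficient Algorithms for Natural Hypothesis Classes}
The obstruction in Theorem~\ref{th low} does not arise for the classes that are usually studied.

\begin{theorem}\label{th natural}
Let $\H$ have VC dimension $d\ge1$.
\begin{enumerate}
\item If $\X=\{0,1\}^p$, then $\kappa=O(dp)$ and $\kappa^*=O(p)$. Each region in Theorem~\ref{th up} can be described with $O(dp^2)$ bits.
\item Suppose that $\X=\R^p$ and $\H=\{h_w\mid w\in\R^k\}$, where $h_w(x)$ is a fixed Boolean function of the signs of $t\ge2$ polynomials in $(x,w)$ of degree at most $\Delta\ge2$. Then $\kappa,\kappa^*\le\poly(p,k,\log(t\Delta))$.
\item If $\H$ is a definable family in an NIP structure, then $\kappa$ and $\kappa^*$ are finite.
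\end{enumerate}
\end{theorem}

Part~2 covers halfspaces, polytopes, polynomial threshold functions and ReLU networks of any depth, with regions whose VC dimension is polynomial in the number of inputs and parameters. Part~3 covers sigmoid networks.

ERM is computationally hard for many classes, including halfspaces. At the cost of another factor of $d$ in the number of queries, a consistency oracle is enough.

\begin{theorem}\label{th consistent}
Let $\H$ have VC dimension $d\ge1$ and $\kappa<\infty$. The labeling guarantee of Theorem~\ref{th up} can be achieved with an expected $O(d^2\log(2/\alpha))$ queries with counterexamples, from a family of VC dimension $\poly(d,\kappa,\kappa^*)$, and an expected $\poly(d,\kappa^*)\,n$ calls to a consistency oracle.
\end{theorem}

For halfspaces this gives a polynomial-time learner with quadratic dependence on $d$ from linear programming alone, whereas \cite{KMT24} use Forster's transform. The same proof determines exactly which Boolean classes can be learned efficiently with binary answers.

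\begin{theorem}\label{th pac}
For each $p$, let $\H_p$ be a class of functions on $\{0,1\}^p$ computed by circuits of size $\poly(p)$. The following are equivalent.
\begin{enumerate}
\item $(\H_p)$ is PAC learnable in polynomial time, possibly improperly.
\item There is a learner that, for every pool $S$, every $L\supseteq S$ and every target, labels $S$ correctly with probability at least $2/3$ in time $\poly(p,|S|)$. It uses $\poly(p)$ region queries with binary answers, and each region is given by a circuit of size $\poly(p)$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c|c}
\textbf{Hypothesis Class} & \textbf{Answers} & \textbf{VC-dim($Q$)} & \textbf{Queries} & \textbf{Computation}\\ \hline\hline
Any & counterexamples & unrestricted & $O(d\log n)$ & --\\ \hline
Semialgebraic or Boolean & counterexamples & polynomial & $O(d\log n)$ & ERM oracle\\ \hline
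Semialgebraic or Boolean & counterexamples & polynomial & $O(d^2\log n)$ & consistency oracle\\ \hline
Boolean, efficiently learnable & binary & $\poly(p)$ & $\poly(p)$ & polynomial time\\ \hline
Class of Theorem~\ref{th low} & counterexamples & $D$ & $\Omega(n/D)$ & --
\end{tabular}
\caption{Labeling a pool of $n$ examples when the labeling domain is unknown.}
\end{table}

\subsection{Related Models and Earlier Work}

\paragraph{Queries with Counterexamples}
When $L=\X$, our queries are the subset and disjointness queries of Angluin \cite{Ang88}, and are close to partial equivalence queries \cite{MT92}. The usual goal there is to identify the target. With equivalence queries this requires finite Littlestone dimension \cite{Lit88}, which fails even for thresholds. For recent work on that model see \cite{BLM26}. When $L=S$, our queries are class-conditional queries \cite{BH12} or seed queries \cite{BCL22}. In that case every counterexample eliminates labelings of the pool, which is the property we have to do without.

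\paragraph{Prediction with Abstention}
The closest earlier technique is due to Goel, Hanneke, Moran and Shetty \cite{GHMS23}. They predict on an i.i.d.\ stream of length $T$ into which an adversary injects correctly labeled points. When the marginal is known, they make $O(d^2\log T)$ mistakes by tracking the probability that the version space shatters random points, and abstaining unless a mistake would reduce it. We use their principle of measuring progress on random points. Applied to the pool, their potentials lead to a bound that is quadratic in $d$, with regions defined through exponentially small probabilities over the entire pool. Our potential gives a linear bound and only has to be estimated to constant additive accuracy, which is what makes the regions simple. ERM on randomly labeled points comes from the random playout method in online learning \cite{CS11,RSS12}. Theorem~\ref{th pac} uses Vadhan's equivalence between learning and refutation \cite{Vad17}.

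\paragraph{Self-Directed and Reliable Learning}
A self-directed learner chooses the order in which it predicts the labels of a pool \cite{GS94}. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ23} showed that for halfspaces, $99\%$ of any pool can be predicted efficiently with $\poly(d)$ mistakes. Theorem~\ref{th up} gives $O(d)$ mistakes for every class of VC dimension $d$, without a bound on the running time. To see this, take $L=S$. Answer $(T,z)$ with an already revealed counterexample if there is one, and otherwise predict $z$ on the unrevealed points of $T\cap S$ until the first mistake.

At the other extreme, when $L=\X$, the accepted regions form a partial classifier that is correct on the whole domain. This is the goal of reliable learning \cite{RS88}. A related one-sided goal is studied with membership queries in \cite{HMVZ26}.

\paragraph{Organization of the Paper}
Section~\ref{sec general} outlines the proofs of Theorems~\ref{th up} and~\ref{th low}. Section~\ref{sec efficient} does the same for natural classes and efficient algorithms. The appendices contain the complete proofs.

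\section{General Hypothesis Classes under an Unknown Labeling Domain}\label{sec general}

\subsection{Construction of Regions from Randomly Labeled Samples}

It is enough to label a constant fraction of the remaining pool $U$ with $O(d)$ queries. Let $C$ be the list of counterexamples received so far. Let $R$ be a sample of $O(d)$ random points of $U$ with random labels. Our potential is the expected number of errors that the best hypothesis makes on $C$ and $R$ together. It never exceeds $O(d)$, because $h^*$ makes no errors on $C$.

Adding a labeled example $(x,-z)$ raises the optimum by one exactly when every optimal hypothesis labels $x$ by $z$. So we query the set of points that are forced to $z$ with constant probability. Any counterexample in this set raises the potential by a constant, whether or not it lies in the pool.

It remains to see that this set contains much of $U$. No hypothesis fits a large multiple of $d$ random labels much better than chance. Hence, on average, one more randomly labeled point raises the optimum by almost $1/2$. That increase is exactly half the probability that the new point is forced. So almost all points of $U$ are forced most of the time. The full proof is in Appendix~\ref{app up}.

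\subsection{Lower Bound for Query Classes of Finite VC Dimension}

Imagine that the positive points of $L$ were a long sequence $c_1,c_2,\dots$ of independent uniform points, together with one unknown pool point. Every region of noticeable measure would be rejected because of some $c_j$. A simple region of tiny measure contains only $O(D)$ pool points. So finding the positive pool point would take $\Omega(n/D)$ queries. The difficulty is that a hypothesis of small measure from a class of bounded VC dimension cannot contain many independent points.

We construct a sequence that looks independent when read forwards but is determined when read backwards. Each point carries one-time pads and lists of ciphertexts. The point $c_j$ encrypts a coarse description of $c_1,\dots,c_{j-1}$ under $s$ different pads, and every later point carries one of these pads. Any two points of the sequence therefore determine the coarse descriptions of all points before them, and this keeps the VC dimension bounded. The structure resembles evolving secret sharing \cite{KNY16}, where shares also grow along the sequence. An unrestricted learner can exclude the $s$ pads from its next region. A family of VC dimension $D\ll s$ cannot, since $s$ random points approximate the measure of all its regions at once. The full proof is in Appendix~\ref{app low}.

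\section{Efficient Learning with Simple Regions for Natural Hypothesis Classes}\label{sec efficient}

\subsection{Semialgebraic, Boolean and Definable Classes}

Whether $x$ lies in $F(A,z)$ depends only on the labels in $A$ and on which patterns $\H$ realizes on $x$ and the points of $A$. For a semialgebraic class, each such statement has one block of existential quantifiers. Eliminating them produces exponentially many polynomials of exponential degree. The VC dimension depends only logarithmically on both quantities, which gives Theorem~\ref{th natural}. See Appendix~\ref{app natural}.

\subsection{Learning in Polynomial Time}

For Theorems~\ref{th consistent} and~\ref{th pac} we replace ERM by any test that distinguishes $m$ realizable examples from $m$ randomly labeled ones. We fill the list of counterexamples up to length $m$ with randomly labeled pool points, and track the probability that the test accepts. This probability starts at most $1/3$, and it would be at least $2/3$ after $m$ counterexamples. Appending a randomly labeled pool point leaves it unchanged on average. So for an $\Omega(1/m)$ fraction of the pool, a suitable label raises it by much less than $1/m$. We query the region of all points with this property. The labeler cannot then produce $m$ counterexamples in a row, and must accept one of our regions. See Appendices~\ref{app consistent} and~\ref{app pac}.

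\section{Conclusion and Future Directions}

With counterexamples, the VC dimension alone bounds the number of queries under an unknown labeling domain. Simple regions need an additional property, which natural classes have and some classes lack. Several questions remain.

Finite $\kappa$ is a sufficient condition, and we have not shown that it is necessary. \emph{Which classes can be learned with $O(\log n)$ queries from some family of finite VC dimension?}

Our bounds on the VC dimension of the regions are polynomials of fairly high degree. \emph{Is a nearly linear bound possible for halfspaces or for ReLU networks?}

For halfspaces, the ERM calls in Theorem~\ref{th up} take time exponential in $d$, while the polynomial-time learner uses $O(d^2\log n)$ queries. \emph{Can $O(d\log n)$ queries with counterexamples be achieved in polynomial time?}

\appendix

\section{Notation and Preliminaries}

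A \emph{sample} is a finite sequence of labeled examples, and $A+B$ is the concatenation of two samples. We write $\opt(A)$ for the smallest number of errors on $A$ of a hypothesis in $\H$, and call $A$ \emph{realizable} if $\opt(A)=0$. Since error counts are integers,
\begin{equation}\label{eq increment}
\opt\big(A+(x,-z)\big)-\opt(A)=\mathbf 1[x\in F(A,z)].
\end{equation}
The dual VC dimension of a family $\F$ is the VC dimension of $\{\{F\in\F\mid x\in F\}\mid x\in\X\}$. It is finite whenever the VC dimension of $\F$ is finite. A \emph{vote} of sets $F_1,\dots,F_M$ is the set of points that lie in at least a given number of them. All distributions below are finitely supported.

\paragraph{Standard Facts on VC Dimension}
Let $\mathcal C$ be a family of VC dimension at most $v$, where $v\ge1$.

(i) On $k$ points, $\mathcal C$ has at most $(k+1)^v$ traces, and at most $(ek/v)^v$ if $k\ge v$.

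(ii) Draw $M$ independent points from a distribution. Let $\xi$ be the largest difference, over all sets in $\mathcal C$, between empirical frequency and probability. Then $\E\xi=O(\sqrt{v/M})$ \cite[Chapter 8]{Ver18}. By the bounded differences inequality, $\xi=O(\sqrt{(v+\log(1/\beta))/M})$ with probability at least $1-\beta$.

(iii) The votes of $M\ge2$ sets from $\mathcal C$ form a family of VC dimension $O(vM\log M)$. This follows from (i).

\section{Missing Details in Section~\ref{sec general}}

\subsection{Proof of Theorem~\ref{th up}}\label{app up}

Recall that $m=1100d$. Fix a nonempty finite set $U\subseteq\X$. Let $R_j$ be a sample of $j$ independent uniform points of $U$ with independent uniform labels. A \emph{playout} on $U$ is the sample $R=R_J$, where $J$ is uniform in $\{0,\dots,m-1\}$. For a sample $C$, define
\[
\Phi(C)=\E\,\opt(C+R),\qquad p^C_z(x)=\pr\big(x\in F(C+R,z)\big).
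\]

\begin{lemma}\label{lm playout}
For every sample $C$ the following hold.
\begin{enumerate}
\item[(a)] $\Phi(C+(x,-z))=\Phi(C)+p^C_z(x)$ for every $x\in\X$ and $z\in\{\pm1\}$.
\item[(b)] If $C$ is realizable, then $0\le\Phi(C)\le m/4$.
\item[(c)] For some $z$, at least $3|U|/8$ points $x\in U$ satisfy $p^C_z(x)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the expectation of \eqref{eq increment} with $A=C+R$. For (b), a hypothesis consistent with $C$ makes an expected $\E J/2\le m/4$ errors on $C+R$.

For (c), condition on the points $x_1,\dots,x_m$ of $R_m$, and let $y_1,\dots,y_m$ be their random labels. By Fact (i) and the maximal inequality for subgaussian variables,
\[
\E\max_{h\in\H}\sum_{i=1}^m y_ih(x_i)\le\sqrt{2md\ln(em/d)}\le m/8.
\]
A hypothesis $h$ makes $(m-\sum_iy_ih(x_i))/2$ errors on $R_m$, so $\E\opt(R_m)\ge7m/16$.

The sample $R_{j+1}$ is $R_j$ followed by a uniform $x\in U$ with a uniform label. By \eqref{eq increment},
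\[
\E\opt(C+R_{j+1})-\E\opt(C+R_j)=\frac12\E_{x\in U}\sum_{z\in\{\pm1\}}\pr\big(x\in F(C+R_j,z)\big).
\]
Average this over $j=0,\dots,m-1$. The left side telescopes, and $\opt(C+R_m)\ge\opt(C)+\opt(R_m)$. Hence
\[
\E_{x\in U}\big[p^C_{1}(x)+p^C_{-1}(x)\big]=\frac2m\big(\E\opt(C+R_m)-\opt(C)\big)\ge\frac78.
\]
The two forced regions of a sample are disjoint, so $p^C_1+p^C_{-1}\le1$. Markov's inequality, applied to $1-p^C_1-p^C_{-1}$, shows that $p^C_1+p^C_{-1}\ge1/2$ on at least $3/4$ of $U$. At each of these points one of the two terms is at least $1/4$, and the same $z$ works for at least half of them.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{LabelByPlayouts}$(S,\alpha)$}\label{alg main}
\begin{algorithmic}
\State $U\gets S$
\While{$|U|>\alpha n$} \Comment{One iteration is a phase}
\State $C\gets$ the empty sample
\For{at most $5m$ rounds}
\State Draw independent playouts $R^1,\dots,R^M$ on $U$.
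\State Let $\hat p_z(x)=\frac1M|\{i\mid x\in F(C+R^i,z)\}|$ and $T_z=\{x\in\X\mid\hat p_z(x)\ge3/16\}$.
\If{$|T_z\cap U|\ge3|U|/8$ for some $z$}
\State Query $(T_z,z)$ for one such $z$.
\If{the answer is yes}
\State Label $T_z\cap U$ by $z$, set $U\gets U\setminus T_z$, and end the phase.
\Else
\State Append the counterexample $(x,-z)$ to $C$.
\EndIf
\EndIf
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th up}]
We use Algorithm~\ref{alg main}. It labels a point only after a region containing it has been accepted. Since $S\subseteq L$, all its labels are correct.

Call a round \emph{accurate} if $|\hat p_z(x)-p^C_z(x)|\le1/16$ for all $x\in\X$ and both $z$. Suppose first that $\kappa<\infty$. We have $|C+R^i|\le6m$, so for each $z$ the sets $F(C+R^i,z)$ are independent draws from a distribution on $\F$. Apply Fact (ii) to the dual of $\F$. For a suitable $M=O(\kappa^*)$, each round is accurate with probability at least $3/4$, conditionally on the past. If $\kappa=\infty$, the learner uses the exact values $p^C_z$ in place of $\hat p_z$, and every round is accurate.

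We now bound the number of queries. The set $U$, and hence the function $\Phi$, is fixed during a phase. In an accurate round, $T_z$ contains every $x$ with $p^C_z(x)\ge1/4$. So a query is made, by Lemma~\ref{lm playout}(c). Also, every $x\in T_z$ has $p^C_z(x)\ge1/8$. So by Lemma~\ref{lm playout}(a), any counterexample raises $\Phi(C)$ by at least $1/8$. No round lowers $\Phi(C)$, and $C$ is always consistent with $h^*$. By Lemma~\ref{lm playout}(b), at most $2m$ accurate rounds of a phase end with a counterexample.

A phase without an accepted query therefore has at least $3m$ inaccurate rounds. The expected number of inaccurate rounds is at most $5m/4$, so this happens with probability less than $1/2$. An accepted query removes at least $3/8$ of $U$. Hence the expected number of phases is $O(\log(2/\alpha))$, and each phase makes at most $5m=O(d)$ queries. Taking $\alpha=1/(2n)$ labels the entire pool.

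Finally, when $\kappa<\infty$, every region is a vote of $M$ sets from $\F$. By Fact (iii), these votes have VC dimension $O(\kappa\kappa^*\log\kappa^*)$. By \eqref{eq increment}, membership in a region is decided by $2M$ ERM calls. A phase makes $O(mM|U|)$ calls, and $|U|$ decreases geometrically, so the expected total is $O(\kappa^*dn)$.
\end{proof}

The next lemma shows that the query bound is nearly optimal.

\begin{lemma}\label{lm optimal}
Let $\alpha\le1/8$ and let $k\ge1/\alpha$ be an integer. Let $S=L=\X=[d]\times[k]$, and let $\H$ consist of the functions that are nondecreasing on each block $\{i\}\times[k]$. This class has VC dimension $d$. Every learner that labels all but an $\alpha$ fraction of $S$ and never errs needs an expected $\Omega(d\log(1/\alpha)/\log(d+1))$ queries with counterexamples, for some target and labeler.
\end{lemma}

\begin{proof}
On a query $(T,z)$, the labeler finds the first block that contains a counterexample. It returns the smallest point of $T$ in that block if $z=1$, and the largest if $z=-1$. So each query has at most $d+1$ possible answers.

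An output that leaves $u_i$ points of block $i$ unlabeled is correct for at most $\prod_i(u_i+1)\le(\alpha k+1)^d$ targets. This is at most a $(2\alpha)^d$ fraction of all $(k+1)^d$ targets. For fixed coins and a uniform target, the learner therefore stops within $q$ queries with probability at most $(d+1)^q(2\alpha)^d$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th low}}\label{app low}

The domain is a disjoint union of finite components, one for each pair $(n,D)$ with $n\ge20D$. Each hypothesis is negative outside a single component. We fix $(n,D)$ and describe its component $X$.

\paragraph{Parameters}
Let
\[
q=\Big\lfloor\frac{n}{20D}\Big\rfloor,\qquad \rho=100n,\qquad N_k=\rho^{2(q-k)+3}\ \ (k\in[q]),\qquad N=\sum_{k=1}^qN_k,\qquad\gamma=\frac1{100nN^3}.
\]
Choose $s$ large enough that the expectation in Fact (ii) is at most $\gamma$ for $s$ points and VC dimension $D$.

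\paragraph{Points and Histories}
We define finite cyclic groups $G_1,\dots,G_N$ in order, and write $X_j=\prod_{i\le j}(G_i\times G_i^s)$. A \emph{history} of length $j$ is a sequence $(b_1,\dots,b_j)$ with $b_i\in X_i$. Let $V_j$ be the set of histories of length $j$, where $V_0$ contains only the empty history. The set $V_{j-1}$ depends only on $G_1,\dots,G_{j-1}$. Choose $G_j$ with $|G_j|\ge s|V_{j-1}|/\gamma$, and fix an injection $\key_j:V_{j-1}\to G_j$.

Let $X=X_N$, and let $\mu$ be the uniform distribution on $X$. At each level $j$, a point $x\in X$ has a \emph{pad} $\pi_j(x)\in G_j$ and a \emph{list} $\lambda_{j,1}(x),\dots,\lambda_{j,s}(x)\in G_j$. We write $x|_j\in X_j$ for its first $j$ levels. The \emph{cylinder} of $b\in X_j$ is $[b]=\{x\in X\mid x|_j=b\}$.

\paragraph{Hypotheses}
A \emph{match} of an ordered pair $(x,x')$ is a pair $(j,t)$ such that
\[
\lambda_{j,t}(x)-\pi_j(x')=\key_j(v)\quad\text{for some }v\in V_{j-1}.
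\]
If there is a match, take the lexicographically first one and define $\dec(x,x')=(v,x|_j)\in V_j$. A history $b=(b_1,\dots,b_N)$ is \emph{valid} if
\[
\dec(x,x')=(b_1,\dots,b_i)\qquad\text{for all } i<j,\ x\in[b_i],\ x'\in[b_j].
\]
Let $P(b)=\bigcup_i[b_i]$. The hypotheses of this component are those with positive set $P(b)\cup\{a\}$, where $b$ is valid and $a\in X$.

\begin{lemma}\label{lm vc}
The class $\H$ has VC dimension at most $11$.
\end{lemma}

\begin{proof}
A shattered set lies in one component, since some hypothesis is positive on all of it. Let $Y\subseteq X$ have $k$ points. We count the nonempty traces $P(b)\cap Y$ for valid $b$.

Let $j$ be the largest index such that $Z=[b_j]\cap Y$ is nonempty. Any two cylinders are nested or disjoint, so there are at most $2k-1$ choices for $Z$. If no other $[b_i]$ meets $Y$, the trace is $Z$. Otherwise, let $i<j$ be the next largest such index. Take $x\in[b_i]\cap Y$, and let $x'$ be the first point of $Z$ in a fixed order. Then $\dec(x,x')=(b_1,\dots,b_i)$, so $Z$ and $x$ determine the trace.

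Including the empty set, there are at most $1+(2k-1)(k+1)=2k^2+k$ traces. The extra point $a$ multiplies this by at most $k+1$. For $k=12$ we get at most $3900<2^{12}$ labelings.
\end{proof}

From now on, fix a query family $Q$ of VC dimension at most $D$, and intersect its regions with $X$. We first choose the pool.

\begin{lemma}\label{lm pool}
There is a set $S\subseteq X$ of $n$ points such that $|T\cap S|\le5D$ for every region $T$ of $Q$ with $\mu(T)\le1/(2n^2)$.
\end{lemma}

\begin{proof}
Draw $n^2$ independent points from $\mu$, and let $S$ consist of the first $n$. Suppose that some region of measure at most $1/(2n^2)$ contains more than $5D$ of these $n$ points. With conditional probability at least $1/2$, it contains none of the other points.

Now condition on the $n^2$ points and order them at random. There are at most $(n^2+1)^D\le n^{3D}$ traces. A trace with more than $5D$ points lies entirely in the first $n$ positions with probability at most $n^{-5D}$. So the required property fails with probability at most $2n^{-2D}<1/2$. The first $n$ points fail to be distinct with probability at most $n^2/|X|\le n^2\gamma<1/2$.
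\end{proof}

\paragraph{The Hidden Sequence}
Draw independent uniform $g_{j,t}\in G_j$ for $j\in[N]$ and $t\in[s]$, and independent uniform $t_1,\dots,t_N\in[s]$. We define points $c_1,\dots,c_N\in X$ in order, writing $b_j=c_j|_j$. Set
\[
\pi_i(c_j)=g_{i,t_j}\quad(i<j),\qquad\lambda_{j,t}(c_j)=g_{j,t}+\key_j(b_1,\dots,b_{j-1})\quad(t\in[s]).
\]
All other coordinates of $c_j$ are fresh and uniform. Let $\nu_j$ be the conditional distribution of $c_j$ given $c_1,\dots,c_{j-1}$ and all $g_{i,t}$ with $i<j$. Let $\xi_j=\sup_T|\nu_j(T)-\mu(T)|$, where $T$ ranges over the regions of $Q$.

\begin{lemma}\label{lm hidden}
We have $\E\xi_j\le\gamma$ for every $j$. With probability at least $0.98$, the history $b=(b_1,\dots,b_N)$ is valid and $P(b)\cap S=\emptyset$.
\end{lemma}

\begin{proof}
The elements $g_{j,t}$ are not used by $c_1,\dots,c_{j-1}$, so under $\nu_j$ the list at level $j$ is uniform. Thus $\nu_j$ chooses a uniform $t\in[s]$, takes $(g_{i,t})_{i<j}$ as the first $j-1$ pads, and fills all other coordinates uniformly.

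For each $t$, extend the pads $(g_{i,t})_{i<j}$ to a point $w_t\in X$ by filling the other coordinates uniformly. Then $w_1,\dots,w_s$ are independent with distribution $\mu$. Moreover, $\nu_j(T)$ is the conditional expectation, given these pads, of the fraction of the $w_t$ that lie in $T$. Jensen's inequality and the choice of $s$ give $\E\xi_j\le\gamma$.

For validity, fix $i<j$. The pair $(i,t_j)$ is a match of $(c_i,c_j)$, with $v=(b_1,\dots,b_{i-1})$. Consider any other $(i',t)$ with $i'\le i$. The difference $\lambda_{i',t}(c_i)-\pi_{i'}(c_j)$ is uniform in $G_{i'}$. Indeed, if $i'<i$, its first term is a fresh coordinate. If $i'=i$, it equals $g_{i,t}-g_{i,t_j}$ plus a key that is independent of both. So $(i',t)$ is a match with probability at most $\gamma/s$.

By a union bound, with probability at least $1-N^3\gamma\ge0.99$, the first match of $(c_i,c_j)$ is $(i,t_j)$ for all $i<j$. Matches at levels up to $i$ depend only on the first $i$ levels of the two points. So the same holds for all $x\in[b_i]$ and $x'\in[b_j]$, and $b$ is valid.

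Finally, $\pi_j(c_j)$ is uniform, so a fixed point lies in $[b_j]$ with probability at most $1/|G_j|\le\gamma$. Hence $P(b)$ meets $S$ with probability at most $nN\gamma\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th low}]
Take $S$ from Lemma~\ref{lm pool}. Draw the hidden sequence and an independent uniform point $a\in S$. Let $\mathcal E$ be the event that $b$ is valid and $P(b)\cap S=\emptyset$. On $\mathcal E$, the target has positive set $P(b)\cup\{a\}$, and $L=\{c_1,\dots,c_N\}\cup S$. We order $L$ as $c_1,\dots,c_N$, followed by $S$ in a fixed order. Every $c_j$ is positive, and $a$ is the only positive point of $S$.

It suffices to show that for every deterministic learner with at most $q$ queries, the probability that $\mathcal E$ holds and the learner succeeds is at most $1/3$. Since $\pr(\mathcal E)\ge0.98$, averaging then gives, for every randomized learner, an instance on which it succeeds with probability less than $1/2$.

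Split $c_1,\dots,c_N$ into consecutive blocks of sizes $N_1,\dots,N_q$. We run the learner against a simulator that does not know $a$ and that marks some pool points as \emph{exposed}. It answers the $k$th query $(T_k,z_k)$ as follows.
\begin{itemize}
\item If $z_k=1$, it returns and exposes the first point of $T_k\cap S$. If there is none, it says yes.
\item If $z_k=-1$, it returns the first $c_j\in T_k$ among the first $k$ blocks. If there is none, it says yes and exposes all of $T_k\cap S$.
\end{itemize}
In this run, $T_k$ is a function of the first $k-1$ blocks. Let $\delta_k=\rho/N_k$, and note that $\delta_k\le\rho^{-2}\le1/(2n^2)$. Call the $k$th query \emph{bad} if either
\begin{enumerate}
\item[(1)] $\mu(T_k)\ge\delta_k$ and $T_k$ contains no point of block $k$, or
\item[(2)] $\mu(T_k)<\delta_k$ and $T_k$ contains a point of a later block.
\end{enumerate}
Reveal the points $c_j$ one at a time, starting with block $k$. Conditionally on the past, $c_j$ lies in $T_k$ with probability within $\xi_j$ of $\mu(T_k)$. By induction over block $k$, event (1) has probability at most $(1-\delta_k)^{N_k}+N_k\gamma\le e^{-\rho}+N_k\gamma$. The later blocks contain at most $2N_k/\rho^2$ points in total, so event (2) has probability at most $2/\rho+(N-N_k)\gamma$. Hence some query is bad with probability at most $q(3/\rho+N\gamma)\le0.01$.

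Fix a hidden sequence for which $\mathcal E$ holds and no query is bad. If the simulator says yes to $(T_k,-1)$, then $\mu(T_k)<\delta_k$. So $T_k$ contains no $c_j$ at all, and it contains at most $5D$ pool points by Lemma~\ref{lm pool}. In total, at most $5Dq\le n/4$ points are exposed.

If $a$ is not exposed, every simulated answer is the true answer, so the learner produces its simulated output. This output is correct for at most one value of $a$. Therefore the probability that $\mathcal E$ holds and the learner succeeds is at most $0.01+1/4+1/n<1/3$.
\end{proof}

\section{Missing Details in Section~\ref{sec efficient}}

\subsection{Proof of Theorem~\ref{th natural}}\label{app natural}

We use two results from real algebraic geometry.

\begin{theorem}[\cite{Ren92}]\label{th qe}
Let $\Psi(w,y)$ be a Boolean combination of sign conditions on $t\ge2$ polynomials of degree at most $\Delta\ge2$, where $w\in\R^k$ and $y\in\R^\ell$. Then $\exists w\,\Psi(w,y)$ is equivalent to a Boolean combination of sign conditions on $(t\Delta)^{O(k\ell)}$ polynomials in $y$ of degree $(t\Delta)^{O(k)}$.
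\end{theorem}

\begin{theorem}[\cite{GJ95}]\label{th gj}
Consider a family of sets with $k$ real parameters, in which membership is a fixed Boolean combination of sign conditions on $t$ polynomials of degree at most $\Delta$. Its VC dimension is $O(k\log(2t\Delta))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th natural}]
For part 1, a member of $\F$ is specified by $O(d)$ labeled examples, and hence by $O(dp)$ bits. So $\kappa=O(dp)$. The dual family has at most $2^p$ members, so $\kappa^*=O(p)$. A region is a vote of $O(p)$ members of $\F$, which takes $O(dp^2)$ bits.

For part 2, write $\poly$ for $\poly(p,k,\log(t\Delta))$. Theorem~\ref{th gj} gives $d\le\poly$. Fix $z$, the length $j\le6m$ of $A$, and the labels of $A$. Let $a_1,\dots,a_j$ be the points of $A$. Whether $x\in F(A,z)$ is a Boolean function of the $2^{j+1}$ statements
\begin{equation}\label{eq patterns}
\exists w\ \big(h_w(a_1),\dots,h_w(a_j),h_w(x)\big)=\sigma,\qquad\sigma\in\{\pm1\}^{j+1}.
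\end{equation}
By Theorem~\ref{th qe}, it is therefore determined by the signs of $2^{\poly}$ polynomials of degree $2^{\poly}$ in $(a_1,\dots,a_j,x)$. One more real parameter and $2^{O(m)}$ linear conditions select $z$, $j$ and the labels, or else the set $\X$.

So membership in the sets of $\F$ is given by one formula with $2^{\poly}$ polynomials of degree $2^{\poly}$, in $x\in\R^p$ and $6mp+1$ parameters. Theorem~\ref{th gj} gives $\kappa\le\poly$. Applying it again with $x$ as the parameter gives $\kappa^*\le\poly$.

For part 3, the statements \eqref{eq patterns} are first-order, so $\F$ is a finite union of definable families. A structure is NIP precisely when all its definable families have finite VC dimension.
\end{proof}

For a ReLU network with $k$ weights, fixing the activation pattern makes the input of every unit a polynomial of degree $O(k)$ in $(x,w)$. So part 2 applies with $t=2^{O(k)}$. Sigmoid networks are definable in the real exponential field, which is o-minimal \cite{Wil96} and hence NIP \cite{Las92}.

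\subsection{Proof of Theorem~\ref{th consistent}}\label{app consistent}

A \emph{tester with $r$ examples} is a randomized algorithm that takes a sample of length $r$ and has two properties. It accepts every realizable sample with probability at least $2/3$. For any $r$ points with independent uniform labels, it accepts with probability at most $1/3$.

Fix a tester and a nonempty finite set $U$, and let $\epsilon=1/(12r)$. For $|C|\le r$, let $f(C)$ be the probability that the tester accepts $C+R_{r-|C|}$, with $R_j$ as in Appendix~\ref{app up}. For $|C|<r$, draw $M$ independent copies of $R_{r-|C|-1}$ and of the tester's coins. Let $\hat f_z(x)$ be the fraction of these copies for which the tester accepts $C+(x,-z)+R_{r-|C|-1}$. We call the estimates \emph{accurate} if
\[
\big|\hat f_z(x)-f\big(C+(x,-z)\big)\big|\le\epsilon\qquad\text{for all }x\in\X\text{ and }z\in\{\pm1\}.
\]

\begin{algorithm}[ht]
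\caption{\textsc{LabelByTesting}$(S,\alpha)$}\label{alg test}
\begin{algorithmic}
\State $U\gets S$
\While{$|U|>\alpha n$} \Comment{One iteration is a phase}
\State $C\gets$ the empty sample
\For{at most $r$ rounds}
\State Draw fresh estimates $\hat f_1$ and $\hat f_{-1}$.
\State Choose $(z,\theta)$ with $\theta$ smallest such that $T=\{x\mid\hat f_z(x)\le\theta\}$ has $|T\cap U|\ge\epsilon|U|/2$.
\State Query $(T,z)$.
\If{the answer is yes}
\State Label $T\cap U$ by $z$, set $U\gets U\setminus T$, and end the phase.
\Else
\State Append the counterexample $(x,-z)$ to $C$.
\EndIf
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm tester}
Suppose that for all $U$ and $C$, the estimates are accurate with probability at least $1-1/(2r)$. Then Algorithm~\ref{alg test} correctly labels all but $\alpha n$ examples. In expectation, it makes $O(r^2\log(2/\alpha))$ queries and runs the tester $O(r^2Mn)$ times.
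\end{lemma}

\begin{proof}
As before, labels come only from accepted regions and are correct. For $|C|<r$, the value $f(C)$ is the mean of $f(C+(x,y))$ over uniform $x\in U$ and uniform $y\in\{\pm1\}$. By Markov's inequality,
\[
\pr_{x,y}\big(f(C+(x,y))>f(C)+\epsilon\big)\le\frac{f(C)}{f(C)+\epsilon}\le1-\frac\epsilon2.
\]
So for some $z$, at least $\epsilon|U|/2$ points $x\in U$ satisfy $f(C+(x,-z))\le f(C)+\epsilon$. When the estimates are accurate, the algorithm therefore chooses $\theta\le f(C)+2\epsilon$. Any counterexample then raises $f(C)$ by at most $3\epsilon$.

With probability at least $1/2$, all estimates in a phase are accurate. Suppose that such a phase received $r$ counterexamples. The value $f(C)$ starts at most $1/3$, so it would end at most $1/3+3\epsilon r<2/3$. But the final $C$ would be a realizable sample of length $r$, a contradiction.

Each phase thus removes an $\epsilon/2$ fraction of $U$ with probability at least $1/2$. The expected number of phases is $O(r\log(2/\alpha))$, and the expected sum of $|U|$ over all phases is $O(rn)$. Each phase makes at most $r$ queries and runs the tester $O(rM|U|)$ times.
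\end{proof}

\begin{proof}[Proof of Theorem~\ref{th consistent}]
The consistency oracle is a tester with $r=m$ examples, because random labels are realizable with probability at most $(em/d)^d2^{-m}\le1/3$.

For a fixed sample $R'$, consider the set of $x$ such that $C+(x,-z)+R'$ is not realizable. This set is $F(C+R',z)$ if $C+R'$ is realizable, and it is $\X$ otherwise. In both cases it belongs to $\F$. By Fact (ii) for the dual of $\F$, the assumption of Lemma~\ref{lm tester} holds with $M=O(d^2(\kappa^*+\log d))$. Each region is a vote of $M$ members of $\F$, so Fact (iii) bounds the VC dimension of the query family.
\end{proof}

\subsection{Proof of Theorem~\ref{th pac}}\label{app pac}

We state Vadhan's theorem in our terminology. A tester is what he calls a random-right-hand-side refuter for the dual class, with acceptance and rejection exchanged.

\begin{theorem}[\cite{Vad17}]\label{th vadhan}
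A sequence of classes $(\H_p)$ as in Theorem~\ref{th pac} is PAC learnable in polynomial time, possibly improperly, if and only if it has a polynomial-time tester with $\poly(p)$ examples.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th pac}]
Assume statement 1, and take a polynomial-time tester with $r=\poly(p)$ examples. By Hoeffding's inequality and a union bound over $\{0,1\}^p$, the assumption of Lemma~\ref{lm tester} holds with $M=O(r^2(p+\log r))$. Run Algorithm~\ref{alg test} with $\alpha=1/(2n)$. Since $n\le2^p$, it makes an expected $\poly(p)$ queries. Each region is computed by $M$ copies of the tester, with the samples and coins fixed, followed by a threshold. This is a circuit of size $\poly(p)$.

It remains to simulate a query $(T,z)$ with binary answers. Pick $x_0\in T\cap S$ and query $(\{x_0\},z)$. If the answer is no, then $x_0$ is a counterexample. Otherwise, for any subcube $B$, the query $((T\cap B)\cup\{x_0\},z)$ is rejected exactly when $T\cap B$ contains a counterexample. We first take $B$ to be the whole cube. If this query is rejected, we find a counterexample with $p$ more queries by fixing one coordinate at a time. Finally, we stop the algorithm if it exceeds six times the bound on its expected time or on its expected number of queries. By Markov's inequality, statement 2 follows.

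Conversely, assume statement 2, and let $q=\poly(p)$ bound the number of queries. We build a tester with $q+2$ examples. It runs the learner on the set $S$ of points in its sample, with $L=S$. It answers each query by evaluating the circuit on $S$ and using the given labels, taking the first label of any repeated point. It accepts if the learner stays within its time and query bounds and its output agrees with all $q+2$ labels.

A realizable sample is accepted with probability at least $2/3$. For fixed points and coins, the learner has at most $2^q$ possible outputs, so uniform labels are accepted with probability at most $1/4$. Statement 1 now follows from Theorem~\ref{th vadhan}.
\end{proof}

\end{document}
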